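\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algpseudocode}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{fact}{Fact}
\theoremstyle{definition}
\newtheorem{defn}{Definition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\OPT}{\mathit{OPT}}
\newcommand{\bW}{\mathbf{W}}

\title{The Optimal Ratio of Plan-Based Task Allocation\\ under Every Fixed Communication Schedule}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper determines how much solution quality a team of $n$ robots can obtain from a given pattern of communication. Each robot selects one plan from a private set, a plan earns a reward on each task, and the team collects the best reward earned on each task. These are the fractionally subadditive (XOS) utilities, which include monotone submodular utilities and route-dependent rewards. Consider any communication schedule that is fixed and known in advance, possibly directed and time-varying. Its optimal approximation ratio is shown to equal a number $\beta$ defined by a problem with a single task. A randomised algorithm with a shared seed and an exact single-robot planner attains $\beta-\epsilon$, using messages of length nearly linear in the number of tasks. When tasks are numerous, exceeding $\beta+\epsilon$ requires exponentially long messages. Two sharp laws for large teams follow, and both also hold for conflict-free allocations. First, with $\gamma\ln n/\ln\ln n$ consensus steps, the optimal ratio tends to zero if and only if $\gamma\le1$. Second, if each robot transmits at most $k$ times, the optimal ratio of the best schedule tends to $1-(1+1/k)^{-k}$. The impossibility statements concern general plan sets and are not claimed for submodular utilities.
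\end{abstract}

\noindent\textbf{Keywords:} multi-robot systems, decentralised task allocation, consensus steps, communication complexity.

\section{Introduction}

A Multi-Robot System (MRS) is useful only if its members divide their tasks well. Each robot knows what it can do itself, and it learns about the others by communication. For moving robots, communication is scarce and irregular: links appear and disappear, some work in one direction only, and reaching the whole team takes time.

The standard decentralised methods are greedy. The sequential greedy algorithm guarantees half of the optimum for monotone submodular utilities \cite{fisher}, and the Consensus-Based Bundle Algorithm \cite{choi} negotiates several tasks at once. Li, Shin and Tsourdos \cite{li} used decreasing thresholds \cite{bv} to assign tasks in parallel with ratio $1/2-\epsilon$, and observed in simulation that few consensus steps were needed. They asked how solution quality should be balanced against communication and computation.

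One line of research studies this balance for particular rules. The guarantee of a greedy rule has been expressed through the graph that records which robot hears which \cite{gs,grimsman,xu}. These results do not say what another algorithm could achieve with the same links.

A second line studies all algorithms for particular patterns of communication. For $n$ agents with XOS utilities, polynomial communication and unrestricted interaction, the optimal ratio is $1-(1-1/n)^n$ \cite{dns,feige}. With $r$ tasks, $O(\ln r)$ rounds of simultaneous broadcasts give a polylogarithmic approximation \cite{dno}, and $\Omega(\ln r/\ln\ln r)$ rounds are necessary for it \cite{assadi}. Two agents can reach $3/4$ in one round \cite{bmw}. For submodular maximisation under a cardinality constraint, one pass through many players meets a barrier at $1/2$ \cite{fnsz}, and $k$ streaming passes with small memory stay $\Omega(1/k)$ below $1-1/e$ \cite{stream}.

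Behind both lines is one question: given an arbitrary pattern of communication, what is the best ratio of any algorithm? This paper answers it exactly for XOS utilities and schedules known in advance, when a task served twice is counted once.

The answer involves only one task. Suppose that the task has a random rightful owner, and that the robots receive hints about the owner which spread according to the schedule. Each robot picks a moment in advance, and claims the task with the probability that it then assigns to being the owner. The \emph{belief value} $\beta$ compares the chance that the task is claimed with the chance that it has an owner, under the worst hints and the best moments. The results are as follows.

\begin{itemize}
\item The optimal ratio of every schedule is its belief value (Theorem~\ref{thm:main}). The Belief Threshold Task Allocation (BTTA) algorithm attains $\beta-\epsilon$ with messages of length nearly linear in $r$. For large $r$, exceeding $\beta+\epsilon$ needs messages of length exponential in $r$.
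\item With $\gamma\ln n/\ln\ln n$ consensus steps and $n\to\infty$, the optimal ratio vanishes exactly when $\gamma\le1$. The ratio $1-1/e-\epsilon$ is reached at $\gamma=1/\epsilon$ and not below $\gamma=1/(e\epsilon)$ (Theorem~\ref{thm:steps}).
\item If each robot transmits at most $k$ times, the ratio of the best schedule tends to $1-(1+1/k)^{-k}$ as $n\to\infty$ (Theorem~\ref{thm:talk}). The values are $1/2$, $5/9$, $37/64,\dots$
\item If each robot acts once and information is relayed, the optimal ratio is $\Theta(w^{-1/2})$, where $w$ is the largest number of robots none of which hears from another (Theorem~\ref{thm:width}). The greedy rule guarantees at most $1/w$.
\end{itemize}

Several ingredients come from earlier work. Acting on a sample from a posterior goes back to Thompson \cite{thompson}, and exchanging posteriors is studied in \cite{gp}. BTTA has no prior, and replaces posteriors by vectors that pass a calibration test, in the spirit of forecast hedging \cite{fh}. The impossibility proof hides the true input among many fooling copies, as in \cite{dno,anrw,assadi}. The contribution is that the two sides can be made to meet exactly on every schedule, together with the sharp laws that follow.

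The results concern communication. BTTA calls an exact single-robot planner and uses precomputed tables whose size is exponential in the size of the schedule. Its guarantee covers submodular utilities and the surveillance objective of \cite{li}, but these subclasses may admit better ratios.

Section~\ref{sec:pre} gives the definitions. Section~\ref{sec:alg} presents BTTA and proves that it is optimal. Section~\ref{sec:scen} evaluates the belief value in three scenarios, and Section~\ref{sec:con} concludes.

\section{Preliminaries}\label{sec:pre}

Let $\mathcal A=\{1,\dots,n\}$ be the set of robots and $\mathcal T$ a set of $r$ tasks.

\begin{defn}[Task allocation]
Robot $a$ privately holds a finite non-empty set $\Pi_a\subset\mathbb R_{\ge0}^{\mathcal T}$ of \emph{plans}. If the robots select $c_a\in\Pi_a$, the \emph{team value} is $\sum_{j\in\mathcal T}\max_a c_{aj}$. Its maximum is $\OPT$. A \emph{planner} for robot $a$ takes non-decreasing functions $\psi_j$ and returns a plan $c\in\Pi_a$ maximising $\sum_j\psi_j(c_j)$.
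\end{defn}

The utility of robot $a$ for a set of tasks is $f_a(S)=\max_{c\in\Pi_a}\sum_{j\in S}c_j$. In the \emph{conflict-free} version, the robots must output disjoint sets $\mathcal T_a$, and the value is $\sum_af_a(\mathcal T_a)$. The optimum is again $\OPT$. If each robot selects a plan attaining $f_a(\mathcal T_a)$, the team value is at least $\sum_af_a(\mathcal T_a)$. Hence every impossibility result below also applies to the conflict-free version. The appendix expresses the objectives of \cite{li} through plans.

\begin{defn}[Schedule]
A \emph{schedule} $P$ is a partially ordered set of $N$ \emph{events}. Each event $e$ belongs to a robot $a(e)$, and the events of each robot form a non-empty chain. The relation $e'<e$ means that information produced at $e'$ is available at $e$.
\end{defn}

A time-varying directed network gives a schedule with events $(a,t)$. Its order is generated by $(a,t)<(a,t+1)$, and by $(a,t)<(b,t')$ whenever a packet sent by $a$ at time $t$ reaches $b$ at time $t'$. Transitivity corresponds to relaying, which lengthens packets by a factor of at most $N$.

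\begin{defn}[Protocol]
The robots know $P$ and share a random seed. At event $e$, robot $a(e)$ produces a message from its plan set, the seed and the messages of all events $e'<e$. At its last event it also selects a plan. The protocol has \emph{ratio} $\alpha$ if the expected team value is at least $\alpha\,\OPT$ on every instance with $r$ tasks.
\end{defn}

\begin{defn}[Belief value]
An \emph{information structure} on $P$ consists of finitely valued random variables $X\in\mathcal A\cup\{0\}$ and $(W_e)_{e\in P}$ such that $W_{e'}$ is a function of $W_e$ whenever $e'\le e$, and $s:=\Pr(X\ne0)>0$. Here $X$ is the \emph{owner}, with $0$ meaning none, and $W_e$ is the \emph{signal} at $e$. The \emph{belief} at $e$ is
\[
p_e=\Pr\big(X=a(e)\mid W_e\big).
\]
A \emph{selection} $\sigma$ picks one event $\sigma(a)$ of each robot $a$. Put
\[
u_\sigma(p)=1-\prod_{a\in\mathcal A}\big(1-p_{\sigma(a)}\big),
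\qquad
\beta(P)=\inf_{\text{structures}}\ \max_\sigma\ \frac{\E\,u_\sigma(p)}{s}.
\]
\end{defn}

Every selection satisfies $\E\sum_ap_{\sigma(a)}=s$, so $\beta(P)\le1$.

The algorithm uses the following result on linear optimisation.

\begin{fact}[Online conditional gradient \cite{hk}, {\cite[Ch.~7]{hazan}}]\label{fact:ocg}
Let $K$ be a polytope of diameter at most $D$. There is a deterministic method that produces $y_1,\dots,y_\tau\in K$, with $y_t$ depending only on $g_1,\dots,g_{t-1}$, such that
\[
\sum_{t=1}^{\tau}\langle g_t,\,y-y_t\rangle\le C_0DG\tau^{3/4}
\]
for all $y\in K$ and all vectors $g_t$ of Euclidean norm at most $G$. Here $C_0$ is an absolute constant. Each step uses one linear optimisation over $K$, and each $y_t$ is an explicit convex combination of vertices.
\end{fact}

Since the method is deterministic, $g_t$ may be chosen after $y_t$ is seen.

\section{Algorithm and Analysis}\label{sec:alg}

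This section first describes BTTA. It then states the main theorem and proves it through three lemmas.

\subsection{Algorithm}

Fix $\epsilon\in(0,1)$ and put $\eta=\epsilon/4$, $Q=\lceil n/\eta\rceil$ and $J=\lceil\eta^{-1}\ln(r/\eta)\rceil$. BTTA has an offline phase, an initialisation phase and a task assignment phase.

\paragraph{Offline phase.}
The \emph{label} of $y\in[0,1]$ is $\ell(y)=\max\{1,\lceil Qy\rceil\}$. An \emph{atom} is a triple $(x,\ell,p)$ with $x\in\mathcal A\cup\{0\}$, $\ell\in\{1,\dots,Q\}^P$ and $p_e\in\{(\ell_e-1)/Q,\ \ell_e/Q\}$ for every $e$. Write $\ell_{\le e}=(\ell_{e'})_{e'\le e}$. A non-negative measure $\rho$ on atoms is \emph{calibrated} if
\[
\int\one[\ell_{\le e}=v]\,\big(p_e-\one[x=a(e)]\big)\,d\rho=0\qquad\text{for all $e$ and $v$.}
\]
Consider the finite linear programme
\begin{equation}\label{eq:lp}
\beta_Q=\min\Big\{\max_\sigma\int u_\sigma(p)\,d\rho\ :\ \rho\text{ calibrated},\ \rho(x\ne0)=1\Big\}.
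\end{equation}
An optimal dual solution consists of a distribution $\lambda$ on selections and real \emph{price tables} $h_e$ such that every atom satisfies
\begin{equation}\label{eq:cert}
\sum_\sigma\lambda_\sigma u_\sigma(p)\ \ge\ \beta_Q\one[x\ne0]+\sum_{e}h_e(\ell_{\le e})\big(p_e-\one[x=a(e)]\big).
\end{equation}
These objects depend only on $P$ and $\epsilon$. Let $H\ge1$ bound all entries of the tables in absolute value, and put $\tau=\lceil(C_0HNr\sqrt J/\eta)^4\rceil$.

\paragraph{Initialisation phase.}
The \emph{thresholds} are the integer powers of $1-\eta$. An \emph{item} is a pair $i=(j,\theta)$ of a task and a threshold, and its weight is $w_i=\eta\theta$. Robot $a$ finds its largest single reward $d_a$ with $r$ planner calls. Its item set $U_a$ pairs every task with the $J$ largest thresholds not exceeding $d_a$. If $d_a=0$, then $U_a$ is empty.

The \emph{footprint} of a plan $c\in\Pi_a$ is $\{(j,\theta)\in U_a:\theta\le c_j\}$. Let $K_a$ be the convex hull of the indicator vectors of all subsets of footprints. One planner call maximises a linear function over $K_a$: take $\psi_j(z)$ to be the sum of the positive coefficients of the items $(j,\theta)$ with $\theta\le z$, and keep the items of the resulting footprint that have positive coefficients.

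\paragraph{Task assignment phase.}
At each of its events $e$, the robot computes a vector $p_e\in K_a$ and announces the labels of its coordinates, as in Algorithm~\ref{alg}. Outside $U_a$ the vector is zero, with label $1$. The message also contains the exponent of the robot's top threshold, which identifies $U_a$.

\begin{algorithm}[t]
\caption{Decentralised BTTA for robot $a$}\label{alg}
\textbf{Input:} planner for $\Pi_a$, tables $h_e$, shared selection $\sigma$ drawn from $\lambda$\\
\textbf{Output:} a plan in $\Pi_a$
\begin{algorithmic}[1]
\State Compute $d_a$ and $U_a$
\For{each event $e$ of robot $a$, in order}
  \State $v_i\gets(\ell(p_{e'}(i)))_{e'<e}$ for every $i\in U_a$
  \State Start the method of Fact~\ref{fact:ocg} afresh on $K_a$
  \For{$t=1,\dots,\tau$}
    \State Obtain $y_t$, and set $g_t(i)\gets w_i\,h_e\big(v_i,\ell(y_t(i))\big)$ for every $i\in U_a$
  \EndFor
  \State $p_e\gets y_t$ for a uniformly random $t$
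  \State Send $(\ell(p_e(i)))_{i\in U_a}$
\EndFor
\State Draw a vertex of $K_a$ with mean $p_{\sigma(a)}$, independently of the other robots
\State \Return a plan whose footprint contains the drawn set
\end{algorithmic}
\end{algorithm}

\subsection{Analysis}

\begin{theorem}\label{thm:main}
Let $P$ be any schedule and let $\epsilon\in(0,1)$.
\begin{enumerate}
\item[(i)] For every $r$, BTTA has ratio at least $\beta(P)-\epsilon$. Each message consists of $O(\frac r\epsilon\ln\frac{2r}\epsilon\ln\frac{2n}\epsilon)$ bits and one integer exponent. For fixed $P$ and $\epsilon$, the number of planner calls is polynomial in $r$.
\item[(ii)] There are $c>0$ and $r_0$, depending on $P$ and $\epsilon$, such that for $r\ge r_0$ no protocol with messages of at most $e^{cr}$ bits has ratio above $\beta(P)+\epsilon$. This holds even with rewards in $\{0,1\}$ and unlimited local computation.
\end{enumerate}
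\end{theorem}

The first lemma relates the linear programme to the belief value. It also shows that $\beta(P)$ can be computed to any accuracy.

\begin{lemma}\label{lem:lp}
Programme \eqref{eq:lp} is feasible, and $\beta(P)-n/Q\le\beta_Q\le\beta(P)$. Inequality \eqref{eq:cert} holds for all $x$ and all $p\in[0,1]^P$, with $\ell_e=\ell(p_e)$.
\end{lemma}

\begin{proof}
Take an information structure and record the labels of its beliefs. Round each belief to an endpoint of its interval, independently and without bias. The labels $\ell_{\le e}$ are a function of $W_e$, so the resulting law on atoms is calibrated. The function $u_\sigma$ is affine in each coordinate, so its expectation is unchanged. Dividing by $s$ gives a feasible measure, and $\beta_Q\le\beta(P)$ follows.

Conversely, scale a feasible $\rho$ to a probability distribution, and let $s=\Pr(x\neq0)$. Then $X=x$ and $W_e=\ell_{\le e}$ form an information structure. By calibration its beliefs are $\bar p_e=\E[p_e\mid\ell_{\le e}]$, so $|\bar p_e-p_e|\le1/Q$. Choose $\sigma$ with $\E u_\sigma(\bar p)\ge\beta(P)s$, and write $u_\sigma(p)=\sum_ap_{\sigma(a)}-R(p)$. Each of the $n$ partial derivatives of $R$ lies between $0$ and $\sum_ap_{\sigma(a)}$. Integrating along the segment from $p$ to $\bar p$ gives
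\[
|R(p)-R(\bar p)|\le\frac nQ\sum_a\frac{p_{\sigma(a)}+\bar p_{\sigma(a)}}2 .
\]
The right side has mean $ns/Q$, and the linear parts of $u_\sigma(p)$ and $u_\sigma(\bar p)$ have equal means. Thus $\E u_\sigma(p)\ge(\beta(P)-n/Q)s$.

Finally, for fixed $x$ and $\ell$, both sides of \eqref{eq:cert} are affine in each $p_e$. The inequality therefore extends from the corners of a box to the whole box.
\end{proof}

\begin{lemma}\label{lem:alg}
The union of the footprints of the plans returned by BTTA has expected weight at least $(\beta(P)-\epsilon)\OPT$. The team value is at least the weight of this union.
\end{lemma}

\begin{proof}
For any threshold $\theta$, the weights $\eta\theta'$ of all thresholds $\theta'\le\theta$ sum to $\theta$. So the items of task $j$ in a union of footprints weigh at most the highest threshold among them. This proves the second statement.

For a plan $c\in\Pi_a$, the same identity shows that the items of task $j$ in its footprint weigh at least
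\[
(1-\eta)c_j-(1-\eta)^Jd_a\ \ge\ (1-\eta)c_j-\eta d_a/r .
\]
Since $d_a\le\OPT$, the union of the footprints of an optimal solution has weight $W\in[(1-2\eta)\OPT,\OPT]$. Split this union into disjoint sets $O_a$, each inside the footprint of robot $a$. Then $\one_{O_a}\in K_a$. Put $x_i=a$ for $i\in O_a$, and $x_i=0$ for all other items.

Fix an event $e$ of robot $a$, and condition on the messages before $e$. The diameter of $K_a$ is at most $\sqrt{rJ}$, and $\|g_t\|\le Hd_a\sqrt r$. Let $\ell_{\le e}(i)$ denote the labels announced for item $i$. Fact~\ref{fact:ocg} with $y=\one_{O_a}$ gives
\begin{equation}\label{eq:regret}
\E\sum_iw_i\,h_e(\ell_{\le e}(i))\big(p_e(i)-\one[x_i=a]\big)
=\frac1\tau\sum_t\langle g_t,\,y_t-\one_{O_a}\rangle\ge-\frac{\eta\,\OPT}N .
\end{equation}
Items outside $U_a$ contribute zero to the left side.

The selection $\sigma$ is independent of the vectors $p_e$. Given these vectors, item $i$ is therefore covered with probability at least $\sum_\sigma\lambda_\sigma u_\sigma(p(i))$. Apply \eqref{eq:cert} to each item of $\bigcup_aU_a$, multiply by $w_i$, sum, and use \eqref{eq:regret}. The expected covered weight is at least
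\[
\beta_QW-\eta\,\OPT\ge(\beta(P)-\eta)W-\eta\,\OPT\ge(\beta(P)-4\eta)\OPT.\qedhere
\]
\end{proof}

Lemma~\ref{lem:alg} also gives conflict-free allocations whenever the final footprints can be announced to everyone. Each task goes to the robot whose footprint holds it with the highest threshold, with ties broken by index. The resulting value $\sum_af_a(\mathcal T_a)$ is at least the weight of the union.

\medskip
For part (ii), an arbitrary information structure is turned into a random instance. Let the \emph{world} $\omega$ consist of $r$ independent copies of the structure, one for each task. Let $\bW_e$ be the vector of the $r$ signals at $e$, and now let $O_a$ be the set of tasks with owner $a$. Write $e^+$ for the next event of the robot $a(e)$. After the last event of robot $a$, let $e^+$ be a dummy event with $\bW_{e^+}=O_a$. Along the events of one robot, including the dummy, these variables form a Markov chain, because the signal at a real event determines the earlier ones.

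Fix an integer $M\ge2$. For a dummy event, a tree is a single marked leaf. An \emph{honest $e$-tree} with root mark $z$ has $M$ independent subtrees. Each is an honest $e^+$-tree whose root mark is drawn from the law of $\bW_{e^+}$ given $\bW_e=z$.

The \emph{planted tree} $Y_e$ is defined backwards, starting from the leaf marked $O_a$. Its root mark is $\bW_e$. Its subtree at an independent uniform position $I_e\in\{1,\dots,M\}$ is $Y_{e^+}$. Its other $M-1$ subtrees, called \emph{decoys}, are drawn with fresh randomness as in an honest tree with root mark $\bW_e$. By backward induction, given $\bW_e$, the tree $Y_{e^+}$ has the same law as a decoy at $e$, and $Y_e$ is honest.

Robot $a$ receives the planted tree of its first event. Its plans are the indicator vectors of the leaf marks. It may see the whole tree, which can only help it, but it is not told the positions $I_e$. Its output is regarded as a leaf. The leaf reached by following the positions $I_e$ is its \emph{planted leaf}.

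\begin{lemma}\label{lem:hide}
For a deterministic protocol with messages of at most $B$ bits, the probability that some robot outputs its planted leaf is at most $N\Delta+n/M$, where $\Delta=\sqrt{(B+\log_2M)/M}$.
\end{lemma}

\begin{proof}
Append to each robot's last message the position of its output leaf among its siblings. Every message $m_e$ then has entropy at most $B+1+\log_2M$ bits. Call $R_e=(m_e,I_e)$ the \emph{record} of $e$, and let $R_{<e}$ collect the records of the events $e'<e$.

Process the events in an order compatible with $P$. The \emph{state} after $i$ events consists of $\omega$, the records of the processed events, and the pairs $(Y_e,I_e)$ of the unprocessed events. Let $\mu_i$ be its law.

Let $e$ be the next event and $a=a(e)$. Given the state, only the decoys at processed events are unspecified. Before conditioning on the messages, these decoys are independent across robots, and the law of those of robot $a$ is determined by $\bW_e$. Conditioning on the messages imposes a separate constraint on each robot, namely that its input produces its recorded messages in response to the recorded earlier ones. Independence across robots is therefore preserved. The constraint on robot $a$ involves only its own decoys, $Y_e$ and $R_{<e}$. Hence the conditional law of $m_e$ given the state has the form $\kappa_e(\cdot\mid Y_e,R_{<e})$. Define $\kappa_e$ arbitrarily on arguments of probability zero, and put
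\[
\bar\kappa_e(\cdot\mid z,R)=\E\,\kappa_e(\cdot\mid Y,R),\qquad Y\text{ an honest $e$-tree with root mark }z .
\]

Define an ideal law $\nu_i$ of the state as follows. The world and the unprocessed pairs have their true joint law. The records are generated in order with fresh randomness: $I_e$ is uniform and, independently, $m_e$ is drawn from $\bar\kappa_e(\cdot\mid\bW_e,R_{<e})$. We claim that $\mu_i$ and $\nu_i$ are within total variation distance $i\Delta$. For $i=0$ they are equal.

The law $\mu_{i+1}$ arises from $\mu_i$ by drawing $m_e$ from $\kappa_e$ and discarding $Y_e$. This operation does not increase distances. It remains to apply it to $\nu_i$ and compare the result with $\nu_{i+1}$.

The two laws agree on all variables other than $(m_e,I_e)$. Given those variables, the pair $(m_e,I_e)$ under the first law is obtained by placing $Y_{e^+}$ at a uniform position among fresh decoys and applying $\kappa_e$. Its conditional law depends only on $z=\bW_e$, $R=R_{<e}$ and $Y_{e^+}$.

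Under $\nu_i$, the records $R_{<e}$ are generated from fresh randomness and from signals at events before $e$. These signals are functions of $\bW_e$. Therefore, given $z$ and $R$, the tree $Y_{e^+}$ still has the law of a decoy. Let $Z_1,\dots,Z_M$ be the subtrees of an honest $e$-tree $Y$ with root mark $z$, and draw $m$ from $\kappa_e(\cdot\mid Y,R)$. The distance to be bounded is the expectation over $(z,R)$ of
\[
\frac1M\sum_{l=1}^Md_{\mathrm{TV}}\big(\mathrm{law}(Z_l,m),\ \mathrm{law}(Z_l)\otimes\mathrm{law}(m)\big).
\]
The $Z_l$ are independent, so their mutual informations with $m$ sum to at most the entropy of $m$. By the inequalities of Pinsker and Jensen, the display is at most $\sqrt{(B+1+\log_2M)\ln2/(2M)}\le\Delta$. This proves the claim.

Under $\nu_N$, the position appended to a robot's last message equals the corresponding $I_e$ with probability $1/M$. A union bound over the robots finishes the proof.
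\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Part (i) follows from Lemma~\ref{lem:alg}. A message holds $rJ$ labels, and a robot makes $O(r+N\tau)$ planner calls.

For part (ii), choose a structure with $V:=\max_\sigma\E u_\sigma(p)\le(\beta(P)+\epsilon/2)s$. Let $\xi>0$ and $M=\lfloor\exp(\xi^2r/N)\rfloor$. The planted leaves show that $\E\,\OPT\ge rs$.

Condition on all positions $I_e$, and fix one non-planted leaf for each robot. The leaf of robot $a$ lies in a decoy at some event $\sigma(a)$. By the Markov property, given $\omega$, its mark is a fresh sample from the law of $O_a$ given $\bW_{\sigma(a)}$. These samples are independent across robots. Hence the $r$ tasks are covered independently, each with probability $\E u_\sigma(p)\le V$. By Hoeffding's inequality, more than $r(V+\xi)$ tasks are covered with probability at most $e^{-2\xi^2r}$.

There are at most $M^N\le e^{\xi^2r}$ choices of leaves. Take a union bound over them, and apply Lemma~\ref{lem:hide} for each value of the seed. The team value never exceeds $r$, so a protocol with ratio $\alpha$ satisfies
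\begin{equation}\label{eq:quant}
\alpha s\ \le\ V+\xi+e^{-\xi^2r}+N\sqrt{\frac{B+\log_2M}M}+\frac nM .
\end{equation}
Take $\xi=\epsilon s/4$ and $c=\xi^2/(3N)$. For $B\le e^{cr}$, the last three terms tend to zero as $r\to\infty$.
\end{proof}

\section{Communication Scenarios}\label{sec:scen}

By Theorem~\ref{thm:main}, the optimal ratio of a schedule can be found without reference to plans or messages. This section does so for three kinds of schedule.

\subsection{Scenario Modelling}

Write $\phi(y)=1-e^{-y}$. Since $0\le e^{-y}-(1-y)\le y^2$, numbers $y_a\in[0,1]$ satisfy
\begin{equation}\label{eq:phi}
\phi\Big(\sum_ay_a\Big)\ \le\ 1-\prod_a(1-y_a)\ \le\ \phi\Big(\sum_ay_a\Big)+\sum_ay_a^2 .
\end{equation}
Two devices are used to construct information structures.

$\bullet$ \emph{Alarm.} Suppose that the owner is uniform on a set of robots divided into $K$ equal groups. An independent alarm occurs with probability $\pi$. Each of these robots privately receives one bit, which is $1$ if the alarm occurs or the owner is in its group. A robot that receives $1$ assigns probability at most $1/(\pi K)$ to its own group. If there is no alarm, only the owner's group has positive beliefs.

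$\bullet$ \emph{Comparison.} Let $P'$ be a schedule for a subset $\mathcal A'$ of the robots. Suppose that a map $\chi$ sends each event in $P$ of a robot of $\mathcal A'$ to an event in $P'$ of the same robot, and that $e'\le e$ implies $\chi(e')\le\chi(e)$. Then $\beta(P)\le\beta(P')$. Indeed, take a structure on $P'$ and give each event $e$ of $P$ the signal $(W_{\chi(e')}:e'\le e,\ a(e')\in\mathcal A')$. Events of $\mathcal A'$ then have the beliefs $p_{\chi(e)}$, and all other beliefs are zero.

\subsection{Consensus Steps}

In a consensus step, every robot's message reaches every other robot, as in the coordination step of \cite{li}. The schedule $C_{n,k}$ with $k$ steps has events $(a,t)$ for $0\le t\le k$, and $(a,t)<(b,t')$ exactly when $t<t'$.

\begin{theorem}\label{thm:steps}
Fix $\gamma>0$ and put $\vartheta=\max\{0,1-1/\gamma\}$. If $n\to\infty$ and $k=(\gamma+o(1))\ln n/\ln\ln n$, then
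\[
(1-1/e)\,\vartheta-o(1)\ \le\ \beta(C_{n,k})\ \le\ 1-e^{-\vartheta}+o(1).
\]
\end{theorem}

\begin{proof}
Put $T=k+1$, so that $\ln T=(1+o(1))\ln\ln n$.

\emph{Lower bound.} Take any structure. Let $\mathcal G_t$ be generated by all signals at times before $t$, and put $q_{a,t}=\Pr(X=a\mid\mathcal G_t)$. For each robot, $q_{a,0},p_{a,0},q_{a,1},p_{a,1},\dots$ is a martingale. Let $L=T/\ln T$. Call $(a,t)$ a \emph{jump} if $p_{a,t}+1/n>L(q_{a,t}+1/n)$.

The function $g(y)=(y+1/n)\ln(1+ny)-y$ is convex, and $0\le g(y)\le y\ln(1+n)$ on $[0,1]$. With $\tilde p=p+1/n$ and $\tilde q=q+1/n$,
\[
g(p)-g(q)-g'(q)(p-q)=\tilde p\ln(\tilde p/\tilde q)-\tilde p+\tilde q .
\]
This quantity is non-negative, and at a jump it is at least $(\ln L-1)p$. Summing along the martingales gives
\begin{equation}\label{eq:jumps}
(\ln L-1)\ \E\sum_{\text{jumps }(a,t)}p_{a,t}\ \le\ \sum_a\E\,g(p_{a,k})\ \le\ s\ln(1+n).
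\end{equation}

Let $A_t$ be the sum of $p_{a,t}$ over the robots with no jump at time $t$, and put $\bar A_t=\E[A_t\mid\mathcal G_t]$. Since $\sum_aq_{a,t}\le1$, we have $A_t\le2L$ and $\bar A_t\le1$. Let $A$ and $\bar A$ be the averages over the $T$ times. By \eqref{eq:jumps},
\[
s\ \ge\ \E\bar A=\E A\ \ge\ s\Big(1-\frac{\ln(1+n)}{T(\ln L-1)}\Big)=s\big(1-1/\gamma-o(1)\big).
\]
The variables $A_t-\bar A_t$ are martingale differences and $\E A_t^2\le2Ls$, so $\E(A-\bar A)^2\le2Ls/T$. Taylor's formula gives
\[
\phi(A)\ge\phi(\bar A)+\big(1-\phi(\bar A)\big)(A-\bar A)-\tfrac12(A-\bar A)^2 .
\]
Here $\phi(\bar A)\ge(1-1/e)\bar A$, $\E(A-\bar A)=0$ and $\E\phi(\bar A)^2\le s$. By the Cauchy--Schwarz inequality,
\[
\E\phi(A)\ge(1-1/e)\,\E\bar A-s\sqrt{2L/T}-sL/T .
\]
If every robot selects an independent uniform time, then \eqref{eq:phi} shows that the mean of $u_\sigma(p)$ is at least $\E\phi(A)$. Some selection does at least as well. After division by $s$, the error terms do not depend on the structure.

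\emph{Upper bound.} Let $\delta=1/\ln T$, $K=\lceil T/\delta^2\rceil$ and $b=\min\{T,\lfloor\ln n/\ln K\rfloor-1\}$. Then $1-b/T\to\vartheta$. Name $K^{b+1}$ of the robots by strings of $b+1$ digits in base $K$, and let $X$ be uniform among them. Independently choose a uniform set $S$ of $b$ of the $T$ times, and make it public.

The \emph{cell} at a given time is the set of named robots that agree with all public digits of $X$. At the $i$th time in $S$, divide the cell into $K$ groups by the $i$th digit, and apply the alarm device with $\pi=\delta/T$. From the next time on, this digit of $X$ and the outcome of the alarm are public. They determine all the private bits, so the signals are nested as required.

Fix a selection $\sigma$, let $F_t$ be the fraction of named robots that select time $t$, and put $Z=\sum_ap_{\sigma(a)}$. Condition on $S$. For $t\notin S$, beliefs are uniform on the cell. Time $t$ then contributes to $Z$ the fraction of the cell that selects $t$, which has mean $F_t$. For $t\in S$ with no alarm, it contributes at most $\delta$ times the corresponding fraction of the owner's group, and that fraction also has mean $F_t$. Since $\sum_tF_t=1$ and $\Pr(t\notin S)=1-b/T$,
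\[
\E\big[Z\,\one[\text{no alarm occurs}]\big]\le1-b/T+\delta .
\]
Some alarm occurs with probability at most $\delta$. The last digit of $X$ is independent of all signals, so every belief is at most $1/K$ and $\E\sum_ap_{\sigma(a)}^2\le1/K$. By \eqref{eq:phi} and Jensen's inequality,
\[
\E u_\sigma(p)\le\phi(1-b/T+\delta)+\delta+1/K=1-e^{-\vartheta}+o(1).\qedhere
\]
\end{proof}

The threshold for a non-vanishing ratio is therefore $\ln n/\ln\ln n$ steps, with leading constant one. For fixed $\epsilon<1-1/e$ and large $n$, the ratio $1-1/e-\epsilon$ is attained at $\gamma=1/\epsilon$. It requires $e^{1/\gamma}\le1+e\epsilon$, and hence $\gamma\ge1/(e\epsilon)$.

The same bounds hold for conflict-free allocations, because one extra step announces the footprints. The structure above has $s=1$. By \eqref{eq:quant}, the impossibility thus applies as soon as $r\ge n^3$, for messages of up to $e^{\sqrt r}$ bits.

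\subsection{Transmissions per Robot}

An event $e$ is a \emph{transmission} if some event $e'>e$ of another robot has no event strictly between $e$ and $e'$. A \emph{sweep} is a chain containing one event of every robot.

\begin{theorem}\label{thm:talk}
Let $k\ge1$ and $b_k=1-(1+1/k)^{-k}$. For every $n$, a schedule of $k$ consecutive sweeps has $\beta\ge b_k$. Conversely, for every $\epsilon>0$ there is $n_0=n_0(k,\epsilon)$ such that $\beta(P)\le b_k+\epsilon$ whenever at least $n_0$ robots of $P$ have at most $k$ transmissions each.
\end{theorem}

\begin{proof}
\emph{Sweeps.} This part follows the usual analysis of a greedy algorithm with several colours \cite{sgk}. Let $\Phi_t=1-\prod_e(1-p_e/k)$, where the product runs over the first $t$ sweeps. An event $e$ of sweep $t$ increases the running value by $\frac{p_e}k\prod_{e'<e}(1-p_{e'}/k)$. This last product is a function of $W_e$ and is at least $1-\Phi_t$. Therefore
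\[
\E(\Phi_t-\Phi_{t-1})\ge\frac1k\sum_a\E\big[\one[X=a](1-\Phi_t)\big]\ge\frac{s-\E\Phi_t}k ,
\]
which gives $\E\Phi_k\ge b_ks$. If every robot selects an independent uniform sweep, the mean of $u_\sigma(p)$ is at least $\E\Phi_k$, because $1-\sum_ty_t/k\le\prod_t(1-y_t/k)$.

\emph{Reduction of the converse to sweeps.} Extend $P$ to a total order. Colour each pair $a<b$ of the given robots by the pattern in which their transmissions interleave. By Ramsey's theorem, for large $n_0$ there is a monochromatic set $\mathcal A'$ of any prescribed size, which we take to be at least three. Its robots have equally many transmissions. Let $t_a^i$ be the position of the $i$th transmission of robot $a$. For each $i$, the sequence $a\mapsto t_a^i$ is monotone.

Call $i$ and $i+1$ \emph{linked} if $t_a^{i+1}<t_b^i$ for some $a,b\in\mathcal A'$. If this holds for one pair $a<b$, it holds for all such pairs, and both sequences increase. The case $a>b$ is symmetric. If the indices are not linked, all $i$th transmissions precede all $(i+1)$th transmissions.

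Consider a maximal run of linked indices that starts at $i$, say with increasing sequences. Then $t_a^l<t_b^i$ for all $a<b$ and all $l$ in the run. This follows by induction on $l$, using $t_a^{l+1}<t_b^l<t_c^i$ for $a<b<c$ and the fact that all pairs have the same colour. So each run becomes a sweep once the consecutive transmissions of each robot are merged.

Let $P'$ consist of these sweeps, padded to $k$ sweeps that each ascend or descend, followed by one final event per robot. The final events lie above all sweeps and are pairwise incomparable. Map each event of $\mathcal A'$ to its robot's first transmission at or after it, or to the final event if there is none. If $e'<e$ belong to different robots, a maximal chain from $e'$ to $e$ leaves the robot $a(e')$ at a transmission. The map therefore preserves the order, and $\beta(P)\le\beta(P')$.

\emph{A structure on $P'$.} Arrange $\mathcal A'$, in order, as the leaves of a complete $D$-ary tree of depth $kG+1$. Let $X$ be a uniform leaf and $v_i$ its ancestor at depth $i$. Choose $d\in\{0,k,\dots,(G-1)k\}$ uniformly and independently, and make $d$ and $v_d$ public.

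At the start of sweep $t$, the node $v_{d+t-1}$ is public. Whenever the sweep finishes with the leaves below a child of this node, it is announced whether $X$ is among them. At the final events, apply the alarm device to the leaves below $v_{d+k}$, with singleton groups and $\pi=D^{-1/2}$. There are at least $D$ such leaves, so robots that select final events add at most $2/\sqrt D$ to $\E u_\sigma(p)$.

Fix $\sigma$, and let $F_t(v)$ be the fraction of leaves below $v$ that select sweep $t$. Let $z_{t,1},\dots,z_{t,D}$ be the children of $v_{d+t-1}$ in the order of visit, and let $v_{d+t}=z_{t,L_t}$. The selected beliefs in the sweeps sum to
\[
Z=\sum_{t=1}^k\sum_{l\le L_t}\frac{F_t(z_{t,l})}{D-l+1}.
\]
Compare this with
\[
Z'=\sum_{t=1}^kF_t(v_d)\sum_{l\le L_t}\frac1{D-l+1}.
\]
Since $\Pr(L_t\ge l\mid d,v_{d+t-1})=(D-l+1)/D$,
\[
\E|Z-Z'|\le\sum_t\E\big|F_t(v_{d+t})-F_t(v_d)\big|\le k/\sqrt G .
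\]
For the last step, $(F_t(v_i))_i$ is a martingale in $[0,1]$. Its squared increments have total mean at most one, and $d$ picks one of $G$ disjoint windows.

Given $d$ and $v_d$, the $L_t$ are independent and uniform. The inner sum in $Z'$ is at most $\ln(D/(D-L_t))$ when $L_t<D$. For $F\in[0,1]$ we have $\frac1D\sum_{i=1}^{D-1}(i/D)^F\ge\frac1{1+F}-\frac1D$. Hence
\[
\E\big[e^{-Z'}\mid d,v_d\big]\ge\prod_t\frac1{1+F_t(v_d)}-\frac kD\ge(1+1/k)^{-k}-\frac kD ,
\]
by the inequality of arithmetic and geometric means and $\sum_tF_t(v_d)\le1$. Beliefs in the sweeps are at most $1/D$. Now \eqref{eq:phi} gives
\[
\E u_\sigma(p)\le b_k+\frac k{\sqrt G}+\frac{k+1}D+\frac2{\sqrt D},
\]
which is at most $b_k+\epsilon$ for large $D$ and $G$.
\end{proof}

On a broadcast channel, each robot can attach its final footprint to its $k$th transmission and then listen until the last sweep ends. Thus $b_k$ is also the limiting ratio for conflict-free allocations.

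\subsection{One Decision per Robot}

Suppose that every robot has a single event. This is the limited-information pattern of \cite{gs,grimsman}, with relaying. The \emph{width} $w$ is the largest number of pairwise incomparable events. That many greedy robots may all select the same plan although equally good disjoint plans exist, so the greedy rule guarantees at most $1/w$.

\begin{theorem}\label{thm:width}
If every robot has one event and $P$ has width $w$, then
\[
\frac1{2+\sqrt{2w}}\le\beta(P)\le\frac2{\sqrt w}.
\]
\end{theorem}

\begin{proof}
For the upper bound, compare with $w$ incomparable robots, and use the alarm device with singleton groups and $\pi=w^{-1/2}$.

For the lower bound, partition the robots into $w$ chains by Dilworth's theorem. Take a structure, and let $V=\E u_\sigma(p)$ for the only selection. For a chain $c$, put $C_c=1-\prod_{a\in c}(1-p_a)$. For $a\in c$, let $C^{\le a}$ and $C^{<a}$ be the same expression over the initial segments of $c$. Both are functions of the signal of $a$, and $C^{\le a}-C^{<a}=p_a(1-C^{<a})$. Therefore
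\begin{align*}
\E\big[C_c\one[X\in c]\big]&\ge\sum_{a\in c}\E\big[C^{\le a}p_a\big]\ge\sum_{a\in c}\E\big[C^{\le a}(C^{\le a}-C^{<a})\big]\ge\tfrac12\E C_c^2,\\
\E C_c&=\sum_{a\in c}\E\big[\one[X=a](1-C^{<a})\big]\ge\Pr(X\in c)-\E\big[C_c\one[X\in c]\big].
\end{align*}
Put $S=\sum_cC_c$. Since $V\ge\sum_c\E[C_c\one[X\in c]]$, these inequalities give $\E S^2\le2wV$ and $\E S\ge s-V$. Also $u_\sigma(p)\ge\phi(S)\ge S/(1+S)$. By the Cauchy--Schwarz inequality, $(\E S)^2\le V(\E S+2wV)$. Hence $s-V\le\E S\le(1+\sqrt{2w})V$.
\end{proof}

\section{Conclusions}\label{sec:con}

This paper showed that, for general plan sets and many tasks, the optimal ratio of decentralised task allocation under any known schedule is the belief value of that schedule. A threshold-based algorithm approaches this value with messages of nearly linear length, and subexponential messages cannot exceed it. The formula gave the sharp number of consensus steps needed for a non-vanishing ratio, and the exact limiting ratio for $k$ transmissions per robot.

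Several questions remain open. For $\gamma>1$, the two bounds of Theorem~\ref{thm:steps} differ by a factor of up to $e/(e-1)$, and the exact curve is not determined here. Nor is the optimal ratio determined for submodular utilities alone, for conflict-free outputs on arbitrary schedules, or for schedules revealed only during the mission. Compact price tables for natural schedules would be needed to make BTTA practical.

\appendix
\section{Analysis of the Objective Functions}

Both objectives considered in \cite{li} can be written with plans.

\emph{Submodular utilities.} Let $f_a$ be normalised, monotone and submodular. Each ordering of $\mathcal T$ defines a plan, in which $c_j$ is the marginal gain of task $j$ given its predecessors. Diminishing returns give $\sum_{j\in S}c_j\le f_a(S)$, with equality when the tasks of $S$ come first. The plans therefore induce exactly the utility $f_a$.

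\emph{Surveillance rewards.} Each route of robot $a$ through distinct tasks defines a plan. A task $j$ that is the $i$th stop, reached after distance $z$, earns $c_j=m_{aj}v_j\lambda_d^{z}\lambda_n^{i}$. Unvisited tasks earn zero. Here $m_{aj}$ and $v_j$ are the fitness and importance factors, and $\lambda_d,\lambda_n\in(0,1]$ are the discount factors. By the triangle inequality, skipping stops increases neither $z$ nor $i$ for the remaining ones. The induced utility $f_a(S)$ is therefore the value of the best route that uses only tasks of $S$. No submodularity is needed.

\end{document}
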